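# Learning Faster in Banach than in Hilbert Spaces: A Sieve for Measure Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether learning in a reproducing kernel Banach space (RKBS) pays off once computation is counted. We consider the RKBS whose metric on probabilities is the $L^q$ distance between characteristic functions, weighted by the spectral measure of a Gaussian or another radial kernel. The known guarantees for testing and learning to accuracy $\epsilon$ in this space require time $\epsilon^{-\Omega(q)}$. We give an algorithm with running time $d\,\epsilon^{-O(q/\log q)}$ for arbitrary distributions on $\mathbb R^d$. For large $q$, this is an arbitrarily small power of the number of observations that a kernel method needs to learn the same class. The order $q/\log q$ is optimal if learning with errors is exponentially hard. Under the gap exponential time hypothesis, it cannot be reached by computing the metric itself.

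## 1 Introduction

Embedding probability measures into a reproducing kernel Hilbert space (RKHS) reduces two-sample testing and classification to sums of kernel values over pairs of observations [14]. Sriperumbudur, Fukumizu and Lanckriet [25] carried this construction over to the RKBSs of [27]. Their main example is the metric

$$\gamma_q(\mathbb P,\mathbb Q)=\|\phi_{\mathbb P}-\phi_{\mathbb Q}\|_{L^q(\mathbb R^d,\mu)},$$

where $\phi_{\mathbb P}$ is the characteristic function of $\mathbb P$ and $\mu$ is the spectral measure of a kernel $\psi(x-y)$. The Hilbert case is $q=2$. A larger $q$ gives a stronger metric and a larger class of predictors, while the estimation rate from $m$ observations remains $m^{-1/2}$. The price is computational. For even $q$,

$$\gamma_q^q(\mathbb P,\mathbb Q)=\int\psi(x_1-x_2+\cdots+x_{q-1}-x_q)\prod_{j=1}^q d(\mathbb P-\mathbb Q)(x_j),\tag{1}$$

whose empirical version has order $m^q$ terms. This led [25] to ask for algorithms efficient enough to make the Banach space preferable to the Hilbert space.

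In later work, the exponent has remained linear in $q$. The multilinear and tensor kernels of [10, 23] also sum over $q$-tuples. For random features, [5] showed that roughly $m^{(q+1)/2}$ of them approximate the minimum norm interpolant when $q$ is large, and [6] obtained an approximation rate of essentially $N^{-1/q}$ with $N$ features. On the other hand, an RKHS method can learn the same functions if it is given $\epsilon^{-O(q)}$ observations. These results suggest that a Banach space only exchanges observations for running time.

We show that it does more. *First*, for the Gaussian kernel and its scale mixtures, we test and learn in time $d\,\epsilon^{-O(q/\log q)}$, with no assumption on the distribution of the inputs or on the noise (Section 4.1). This is one end of a trade-off. At the other end, for every $c>0$ and all large $q$, time $d\,\epsilon^{-cq}$ suffices with a sample size whose exponent does not depend on $q$. *Second*, we show that no kernel method comes close, and that evaluating $\gamma_q$ does require an exponent linear in $q$ under a standard hypothesis. The obstacle identified in [25] is therefore real, but a learner can go around it. *Third*, we show that the order $q/\log q$ is optimal if learning with errors (LWE) is exponentially hard. These lower bounds are in Section 4.3. Section 5 treats Sobolev spaces and the random feature spaces of [5, 6].

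The algorithm searches for the few tuples in (1) whose signed sum is short. It does so by repeated pairing, as in the sieves of Blum, Kalai and Wasserman [3] and Wagner [26], and in Bleichenbacher's attack on the hidden number problem (see [8]). The closest earlier result is that of Kalai, Mansour and Verbin [16], who learn parities on $\{0,1\}^n$ agnostically under any distribution in time $2^{O(n/\log n)}$. We use their observation that pairing at worst squares a correlation, and Lyubashevsky's idea of recycling observations through random sums [19]. These algorithms work in a given finite group, and their cost depends on its size. Here the data may lie anywhere in $\mathbb R^d$, and the exponent must involve neither their dimension nor their range. Our main technical contribution is to show that a random torus of dimension $O(q\log(1/\epsilon)/\log q)$ can take the place of the group. All proofs are in the appendix.

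## 2 Notation

The Euclidean norm is $|\cdot|$, and $\mu_s$ is the Gaussian measure $N(0,sI_d)$. For a finite signed measure $\nu$, we write $\|\nu\|$ for its total variation and $\phi_\nu(t):=\int e^{i\langle x,t\rangle}d\nu(x)$. Throughout, $q\ge4$, $p=q/(q-1)$, $0<\epsilon\le1$ and $\operatorname{sign}(0)=1$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. We use the following consequence of Poisson summation:

$(a_1)$ A normal variable with variance at least $1$, reduced modulo $1$, has a density with values in $[1/2,2]$.

Running times count arithmetic operations, comparisons, roundings, exponentials and random draws. Section A.8 shows that finite precision suffices.

## 3 Preliminaries: The Spaces $\mathcal B_p(\mu)$

Let $\mu=\int\mu_s\,d\Lambda(s)$, where $\Lambda$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem [24], this covers every continuous, normalized radial kernel that is positive definite in all dimensions and vanishes at infinity. Following [25, Example 1], define

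$$\mathcal B_p(\mu):=\Big\{f_u=\int u(t)e^{i\langle\cdot,t\rangle}d\mu(t):u\in L^p(\mu)\Big\},\qquad\|f_u\|_{\mathcal B}:=\|u\|_{L^p(\mu)}.$$

By Hölder's inequality, $|f|\le\|f\|_{\mathcal B}$ pointwise, and

$$\|\phi_\nu\|_{L^q(\mu)}=\max\Big\{\int f\,d\nu:f\text{ real},\ \|f\|_{\mathcal B}\le1\Big\}.\tag{2}$$

Real functions suffice because $\mu$ is symmetric, so taking real parts does not increase the norm. For $\nu=\mathbb P-\mathbb Q$, the quantity (2) is $\gamma_q(\mathbb P,\mathbb Q)$. Its negative is the optimal risk of the Parzen window classification problem in [25].

We call $S\ge4$ *adequate for* $\epsilon$ if $\Lambda$ puts mass at most $(\epsilon/8)^q$ outside $[1/S,S]$. For such $S$,

$$\|\phi_\nu\|_{L^q(\mu)}\le\Gamma_S(\nu)+\frac\epsilon8\|\nu\|,\qquad\text{where}\quad\Gamma_S(\nu):=\max_{1/S\le s\le S}\|\phi_\nu\|_{L^q(\mu_s)}.\tag{3}$$

## 4 Testing and Learning Without Computing the Embedding

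There are two questions to settle. $(\star)$ How fast can the tasks that $\gamma_q$ is meant for be carried out? $(\star\star)$ Could a Hilbert space method, or any other method, do better? Sections 4.1 and 4.2 address $(\star)$, and Section 4.3 addresses $(\star\star)$.

### 4.1 How fast can one test and learn?

Fix a trade-off parameter $\lambda\in[2,\sqrt q]$. An algorithm is *within the budget* $(\epsilon,S)$ if it uses at most

$$(q\log S)^C(2/\epsilon)^{C\lambda}\ \text{ observations}\qquad\text{and}\qquad d\,(\log S)^C(2/\epsilon)^{Cq/\log\lambda}\ \text{ operations.}\tag{4}$$

**Theorem 1** (Testing). *Let $S$ be adequate for $\epsilon$. There is a test within the budget $(\epsilon,S)$ which, given samples from any Borel probability measures $\mathbb P,\mathbb Q$ on $\mathbb R^d$, distinguishes $\mathbb P=\mathbb Q$ from $\gamma_q(\mathbb P,\mathbb Q)\ge\epsilon$ with error probabilities at most $1/10$.*

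**Theorem 2** (Learning). *Let $B\ge1$ and let $S$ be adequate for $\epsilon/B$. There is an algorithm within the budget $(\epsilon/B,S)$ which, given i.i.d. copies of any random pair $(X,Y)\in\mathbb R^d\times[-1,1]$, returns a function $h:\mathbb R^d\to[-1,1]$ that can be evaluated within the same time bound. With probability at least $9/10$, every real $f$ with $\|f\|_{\mathcal B}\le B$ satisfies*

$$\mathbb E(Y-h(X))^2\le\mathbb E(Y-f(X))^2+\epsilon,\tag{5}$$

*and, if in addition $|f(X)|\le1$ almost surely,*

$$\mathbb E[Y\operatorname{sign}h(X)]\ge\mathbb E[Yf(X)]-\epsilon/2.\tag{6}$$

Take $B=1$, and let $Y$ be a fair sign with class-conditional distributions $\mathbb P$ and $\mathbb Q$. Then (6) gives

$$\int\operatorname{sign}h\ d(\mathbb P-\mathbb Q)\ge\gamma_q(\mathbb P,\mathbb Q)-\epsilon,$$

so $\operatorname{sign}h$ matches the optimal Banach space classifier up to $\epsilon$. The function $h$ need not belong to $\mathcal B_p(\mu)$.

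The choice $\lambda=\sqrt q$ gives the exponent $O(q/\log q)$. A large constant $\lambda$ makes the time exponent an arbitrarily small multiple of $q$, and keeps the sample size polynomial in $q$ and $1/\epsilon$.

### 4.2 The sieve

Both theorems rest on the following randomized statistic. Let $k=2^\ell$ with an integer $\ell\ge10$, suppose that $q\ge4k^8$, and set

$$L=q\log(2/\epsilon),\quad b=\Big\lfloor\frac q{4k^8}\Big\rfloor,\quad N=\Big\lceil\frac{12L}\ell\Big\rceil,\quad M=8^N,\quad R=\frac{\sqrt L}k.$$

The input consists of points $x_1,\dots,x_m\in\mathbb R^d$ and signs $y_1,\dots,y_m$.

$(s_1)$ Draw an $N\times d$ matrix $\Xi$ of independent standard normal variables. Form a list $\mathcal L_0$ of $kM$ *items* $(z,\zeta,\xi)$. For each item, draw fresh independent uniform indices $i_1,\dots,i_{2b}\in\{1,\dots,m\}$ and put

$$z=\sum_{l=1}^b(x_{i_{2l-1}}-x_{i_{2l}}),\qquad\zeta=\prod_{l=1}^{2b}y_{i_l}.$$

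The *tag* $\xi\in[-\frac12,\frac12)^N$ is $2\Xi z/R$ reduced modulo $\mathbb Z^N$.

$(s_2)$ For $j=0,\dots,\ell-1$, partition $[-2^{-j-1},2^{-j-1}]^N$ into $4^N$ equal cubes, and group the items of $\mathcal L_j$ by the cube containing their tag. Order each group uniformly at random and split it into consecutive pairs, dropping the last item if the size is odd. Each pair contributes the item $(z-z',\zeta\zeta',\xi-\xi')$ to $\mathcal L_{j+1}$.

$(s_3)$ Let $\Psi(z,z'):=\exp\big(4k\langle z,z'\rangle+|z|^2|z'|^2/R^2\big)$. Output

$$T:=e^{-5L/k}M^{-2}\sum\zeta\zeta'\,\Psi(z,z').$$

The sum is over all ordered pairs of items of $\mathcal L_\ell$, equal or not, with $|z|,|z'|\le R$.

By induction, the tags in $\mathcal L_j$ lie in $[-2^{-j-1},2^{-j-1}]^N$ and satisfy $\xi\equiv2\Xi z/R\pmod{\mathbb Z^N}$. One run takes $d\,e^{O(L/\ell)}$ operations.

**Theorem 3** (The sieve). *Let $m\ge q(2/\epsilon)^{64k^8}$, let $x_1,\dots,x_m\in\mathbb R^d$ be arbitrary, and put $g(t):=\frac1m\sum_jy_je^{i\langle x_j,t\rangle}$. Then $0\le T\le1$, and the following hold.*

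*(a) If the signs are fixed and $\|g\|_{L^q(\mu_s)}\ge\epsilon$ for some $s\in[1,4]$, then $\mathbb ET\ge e^{-9L/k}$.*

*(b) If the signs are independent and fair, then $\mathbb ET\le2e^{-24L/\ell}$.*

The difficulty is in (a). Since $N$ does not depend on $d$, many items may have a small tag although $z$ is long. We show that these items carry almost no signal. The vectors that can carry signal are covered by $4e^{2L}$ balls of radius $R/k^2$, in every dimension (Lemma 8). This number is small enough for a union bound over the random map $\Xi$.

### 4.3 Can one do better?

In this section, the inputs are integer vectors and $\mu=\mu_{4\pi^2}$. Any other Gaussian bandwidth is obtained by rescaling the data.

Say that a learner has *rank* $m$ if its output lies in a linear space of dimension at most $m$ that is chosen without looking at the responses. By the representer theorem, a kernel method with $m$ observations has rank $m$, whatever its kernel. So does a linear model on $m$ random features, whatever its regularizer. The next result is an instance of the classical dimension argument [1, 17].

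**Theorem 4** (Kernel methods). *Let $d=1$ and $B\ge6$. A learner that satisfies (5) with $\epsilon=1/4$ and probability $9/10$, for every distribution, has rank at least $\frac13\lfloor(B/6)^q\rfloor$.*

For $B=12$, a kernel method thus needs $\Omega(2^q)$ observations, whereas Theorem 2 finishes in time $2^{O(q/\log q)}$. For fixed large $q$ and $B\to\infty$, the comparison is between $B^q$ and $B^{O(q/\log q)}$.

The remaining results concern randomized algorithms in the bit model, and use two standard hypotheses.

$(h_1)$ *Gap exponential time hypothesis* [9, 20]. There are $c_0,\delta>0$ such that no algorithm with running time $2^{c_0n}$ distinguishes satisfiable 3-CNF formulas on $n$ variables from those in which every assignment violates at least a $\delta$ fraction of the clauses.

$(h_2)$ *Exponential hardness of LWE* (see [22] for the problem). There are $c_0>0$, moduli $2\le D\le n^{O(1)}$, and noise variables $e\in\mathbb Z_D$ with $\mathbb E\cos(2\pi e/D)\ge1/2$, for which the following holds. No algorithm with running time $2^{c_0n}$ distinguishes a stream of uniform elements of $\mathbb Z_D^{n+1}$ from a stream of pairs $(a,\langle a,v\rangle+e)$, where $a$ is uniform in $\mathbb Z_D^n$ and $v$ is fixed and unknown.

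In both hypotheses, to distinguish means to do so with error at most $1/3$ for all large $n$.

**Theorem 5** (Computing the metric). *Under $(h_1)$, there are $c,\epsilon_0>0$ such that no algorithm computes $\gamma_q$ between two empirical measures to within $\epsilon_0$, for all $q$ and $d$, in time $2^{cq}$ times a polynomial in the input length.*

**Theorem 6** (Optimality of $q/\log q$). *Under $(h_2)$, there is $c>0$ such that the following holds for each fixed $\epsilon\le1/8$. No algorithm solves the problem of Theorem 1, for all $q$ and $d$, in time $\epsilon^{-cq/\log q}$ times a polynomial in the bit length of an observation. The same holds for the problem of Theorem 2 with $B=1$ and accuracy $\epsilon/2$.*

A lattice assumption was used in a similar way in [4], to show that the logarithmic saving in Wagner's algorithm is optimal.

## 5 Concrete Examples

**Example 1** (Gaussian kernel). *For $\psi(x)=e^{-|x|^2/2}$, the value $S=4$ is always adequate. The ball of radius $B$ in $\mathcal B_p(\mu_1)$ is therefore learnable in time $d\,(2B/\epsilon)^{O(q/\log q)}$.*

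**Example 2** (Sobolev spaces). *Let $d\mu(t)\propto(1+|t|^2)^{-\alpha-d/2}dt$ with $\alpha>0$ fixed. This gives the Matérn kernels and the Sobolev-type spaces of [25, Section A.7]. Here $\Lambda$ is the law of $1/(2V)$, where $V$ has the Gamma$(\alpha,1)$ distribution. An adequate $S$ has $\log S\le C_\alpha q\log(2B/\epsilon)$, so the bound of Example 1 holds up to a factor depending only on $\alpha$. The same is true of the inverse multiquadric $(1+|x|^2)^{-\alpha}$, for which $\Lambda$ is the law of $2V$.*

**Example 3** (Neural random features). *Let $\sigma$ be 1-Lipschitz with $|\sigma(0)|\le1$, for instance the ReLU. As in [5, 6], consider the functions*

$$f(x)=\int u(t)\,\sigma(\langle x,t\rangle)\,d\mu_1(t),\qquad u\text{ real},\quad\|u\|_{L^p(\mu_1)}\le B.$$

*For every distribution with $|X|\le1$, the guarantees (5) and (6) can be met for this class with $(qB/\epsilon)^{O(\lambda)}$ observations, in time $d\,(qB/\epsilon)^{O(q/\log\lambda)}$. In particular, time $d\,2^{O(q)}(B/\epsilon)^{O(q/\log q)}$ suffices. See Section A.7.*

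## 6 Conclusion & Discussion

For the main family of spaces in [25], with a radial kernel, we have shown that a Banach space learner can beat every kernel method in both observations and running time. Under $(h_1)$ and $(h_2)$, evaluating the metric needs an exponent of order $q$, while testing and learning have an exponent of order exactly $q/\log q$.

The result is asymptotic. The constants in our proof are very large, so the sieve is not a practical method for small $q$. Theorem 6 establishes optimality as $q\to\infty$, and does not determine the best exponent for a fixed $q$. We also do not know whether the trade-off (4) is optimal for small $\lambda$, or which non-radial kernels admit a similar saving.

## A Appendix: Proofs

We use two classical inequalities.

$(a_2)$ (Beckner [2]) Let $1<a\le2$ and $v=a/(a-1)$. Among nonzero $f\in L^a(\mathbb R^d)$, the ratio $\|\hat f\|_{L^v(\mathbb R^d)}/\|f\|_{L^a(\mathbb R^d)}$, where $\hat f$ is the Fourier transform, is maximized by each Gaussian $e^{-c|x|^2}$, $c>0$.

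$(a_3)$ (Nelson [21]) For $0<\rho<1$, the symmetric operator $U_\rho w(t):=\int w(\rho t+\sqrt{1-\rho^2}\,t')\,d\mu_1(t')$ satisfies $\|U_\rho w\|_{L^2(\mu_1)}\le\|w\|_{L^{1+\rho^2}(\mu_1)}$.

### A.1 Proof of Theorem 3

Put $\eta:=e^{-L/k^7}$ and $r:=R/k^2=\sqrt L/k^3$. The choice of parameters gives

$$L\ge2k^8,\quad\eta\le e^{-2k},\quad\frac Lk\le N\le2L,\quad2^{-N}\le\eta^2,\quad2kM\le e^{3N},\quad b\ge\frac q{8k^8}.\tag{7}$$

We need four lemmas. The first says that a sum of separated characters is small in $L^v$. The separation it requires decreases with $v$ and does not involve $d$.

**Lemma 7.** *Let $v\ge2$, $|c_j|\le1$, and let $z_1,\dots,z_J\in\mathbb R^d$ be at mutual distances at least $r$. If $J\le e^{vr^2/8}$, then $F(t):=\frac1J\sum_jc_je^{i\langle z_j,t\rangle}$ satisfies $\int|F|^vd\mu_1\le4/J$.*

*Proof.* Let $a=v/(v-1)$ and $\varphi(x)=e^{-v|x|^2/2}$. Then $|\hat\varphi|^v$ is proportional to the density of $\mu_1$. Applying $(a_2)$ to $f=\frac1J\sum_jc_j\varphi(\cdot-z_j)$ gives

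$$\|F\|_{L^v(\mu_1)}=\frac{\|\hat f\|_v}{\|\hat\varphi\|_v}\le\frac{\|f\|_a}{\|\varphi\|_a}\le\frac{I^{1/a}}J,\qquad I:=\int\Big(\sum_jW_j^{1/a}\Big)^adx,$$

where $W_j$ is the density of $N(z_j,I_d/(av))$. We estimate $I$ in the manner of Gallager's coding bounds [12]. For $j\ne l$,

$$\int\sqrt{W_jW_l}\,dx=e^{-av|z_j-z_l|^2/8}\le1/J.$$

Using first the subadditivity of $x\mapsto x^{a/2}$, and then Jensen's inequality with $2/v\le1$, we obtain

$$I=\sum_l\int W_l\Big(\sum_j\Big(\frac{W_j}{W_l}\Big)^{1/a}\Big)^{a-1}\le\sum_l\int W_l\Big(\sum_j\sqrt{\frac{W_j}{W_l}}\Big)^{2/v}\le\sum_l\Big(\sum_j\int\sqrt{W_jW_l}\Big)^{2/v}\le2^{2/v}J.$$

Therefore $\|F\|_{L^v(\mu_1)}^v\le4^{1/a}/J$. □

In the next two lemmas, $\tau$ is a probability measure with $\tau\le e^L\mu_s$ for some $s\in[1,4]$, and $\kappa:=\phi_\tau$.

**Lemma 8.** *There is a set $\mathcal V$ of at most $4e^{2L}$ points such that every $z$ with $|\kappa(z)|\ge\eta$ is within distance $r$ of $\mathcal V$.*

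*Proof.* Suppose that $J=\lfloor4e^{2L}\rfloor+1$ points with $|\kappa(z_j)|\ge\eta$ are at mutual distances at least $r$. Take $v=k^7$, so that $J\le e^{kL/8}=e^{vr^2/8}$. Choose $|c_j|=1$ with $c_j\kappa(z_j)\ge\eta$, and form $F$ as above. By Jensen's inequality, and Lemma 7 applied to the points $\sqrt s\,z_j$,

$$e^{-L}=\eta^v\le\Big|\int F\,d\tau\Big|^v\le e^L\int|F|^vd\mu_s\le\frac{4e^L}J.$$

This contradicts $J>4e^{2L}$. A maximal $r$-separated subset of $\{|\kappa|\ge\eta\}$ therefore serves as $\mathcal V$. □

**Lemma 9.** *The kernel $\Psi$ is positive definite, and for all real $c_j$ and all $z_j\in\mathbb R^d$,*

$$\Big|\sum_jc_j\kappa(z_j)\Big|^2\le e^{3L/k}\sum_{j,l}c_jc_l\Psi(z_j,z_l).$$

*Proof.* Let $\mathcal E_z(t):=\exp(i\langle z,t\rangle+|z|^2/2)$. Then $U_\rho\mathcal E_z=\mathcal E_{\rho z}$ and $\langle\mathcal E_z,\mathcal E_{z'}\rangle_{L^2(\mu_1)}=e^{\langle z,z'\rangle}$.

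Let $w$ be the $\mu_1$-density of $t/\sqrt s$ for $t\sim\tau$, so that $0\le w\le e^L$ and $\int w\,d\mu_1=1$. With $\rho^2=s/(4k)\le1/k$,

$$e^{s|z|^2/2}\kappa(z)=\int w\,\mathcal E_{\sqrt s\,z}\,d\mu_1=\big\langle\mathcal E_{2\sqrt k\,z},U_\rho w\big\rangle_{L^2(\mu_1)}.$$

By $(a_3)$, $\|U_\rho w\|_2\le\|w\|_{1+\rho^2}\le e^{L/k}$.

Next, let $\Phi$ be a feature map of the kernel $e^{aa'/R^2}$ on $\mathbb R$. Then

$$e^{-s|z|^2/2}=\big\langle\Phi(|z|^2),\Phi(-sR^2/2)\big\rangle,\qquad\|\Phi(-sR^2/2)\|^2\le e^{4R^2}\le e^{L/k}.$$

The map $z\mapsto\mathcal E_{2\sqrt k\,z}\otimes\Phi(|z|^2)$ is a feature map of $\Psi$. By the two displays, $\kappa(z)$ is its inner product with a fixed vector of squared norm at most $e^{3L/k}$. The Cauchy–Schwarz inequality completes the proof. □

The list $\mathcal L_j$ has at most $M_j:=2^{\ell-j}M$ items. Define

$$G_j(t):=\frac1{M_j}\sum_{(z,\zeta,\xi)\in\mathcal L_j}\zeta e^{i\langle z,t\rangle}.$$

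The last lemma is a version for finite lists of the squaring argument in [16].

**Lemma 10.** *For every $t$, the quantity $\mathbb E[G_{j+1}(t)\mid\mathcal L_j]$ is real and at least $|G_j(t)|^2-2^{-N}$.*

*Proof.* Consider a group of $n\ge2$ items whose values $\zeta e^{i\langle z,t\rangle}$ add up to $W$. Each of its pairs is a uniformly random ordered pair of distinct items. The expected sum of the values of the items it produces is therefore

$$\Big\lfloor\frac n2\Big\rfloor\frac{|W|^2-n}{n(n-1)}\ge\frac{|W|^2}{2n}-1,$$

because $\lfloor n/2\rfloor/(n-1)\in[1/2,1]$. A group with one item contributes $0$, so it obeys the same lower bound.

There are at most $4^N$ groups. By the Cauchy–Schwarz inequality, the sum of $|W|^2/n$ over the groups is at least $M_j|G_j(t)|^2$. It remains to divide by $M_{j+1}=M_j/2\ge8^N$. □

*Proof of Theorem 3.* The kernel $\Psi$ is positive definite, and $0<\Psi\le e^{(4k+1)R^2}\le e^{5L/k}$ when $|z|,|z'|\le R$. Since $\mathcal L_\ell$ has at most $M$ items, $0\le T\le1$.

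*(a)* Let $A=\{t:|g(t)|\ge\epsilon/2\}$. Since $|g|\le1$,

$$\mu_s(A)\ge\epsilon^q-(\epsilon/2)^q\ge e^{-L}.$$

Put $\tau=\mu_s(\cdot\mid A)$ and $\kappa=\phi_\tau$. The set $A$ is symmetric, so $\kappa$ is real. Let $\mathcal V$ be given by Lemma 8. None of these objects depends on the randomness of the sieve.

*The signal survives the pairing.* Let $\alpha_j:=\mathbb E\int G_j\,d\tau$. Step $(s_1)$ gives $\mathbb EG_0(t)=|g(t)|^{2b}$, and hence

$$\alpha_0\ge(\epsilon/2)^{2b}\ge e^{-L/(2k^8)}=:\alpha.$$

Lemma 10 and Jensen's inequality give $\alpha_{j+1}\ge\alpha_j^2-2^{-N}$. If $x\ge u-\delta$ with $u\in[0,1]$ and $\delta\ge0$, then $x^2\ge2xu-u^2\ge u^2-2\delta$. By induction, $\alpha_j\ge\alpha^{2^j}-(2^j-1)2^{-N}$. Since $\alpha^k=\sqrt\eta$, the bounds (7) yield

$$\mathbb E\Big[\frac1M\sum_{\mathcal L_\ell}\zeta\kappa(z)\Big]=\alpha_\ell\ge\sqrt\eta-\eta.\tag{8}$$

*Long items carry little of it.* Condition on the indices drawn in $(s_1)$, which are independent of $\Xi$. Let $\mathcal Z$ be the set of all signed sums $z$ of $k$ vectors from $\mathcal L_0$ that satisfy $|\kappa(z)|\ge\eta$. It has at most $(2kM)^k\le e^{3kN}$ elements. For each $z\in\mathcal Z$, fix $v(z)\in\mathcal V$ with $|z-v(z)|\le r$. Consider two events.

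The first is that $|\Xi(z-v(z))|>4r\sqrt{kN}$ for some $z\in\mathcal Z$. Since $\mathbb Ee^{\chi_N^2/4}=2^{N/2}$, its probability is at most

$$e^{3kN}\,2^{N/2}e^{-4kN}\le e^{-N}.$$

The second is that $2\Xi v/R$ is within Euclidean distance $\sqrt N/k$ of $\mathbb Z^N$ for some $v\in\mathcal V$ with $|v|\ge R/2$. For such $v$, the coordinates of $2\Xi v/R$ are independent normal variables with variance at least $1$. A ball of radius $\sqrt N/k$ in $\mathbb R^N$ has volume at most $(\sqrt{2\pi e}/k)^N$. By $(a_1)$, the probability of the second event is at most

$$4e^{2L}(9/k)^N\le4e^{2L}k^{-N/2}\le4e^{-2L}.$$

Together, the two events have probability at most $5\eta^2\le\eta$. Suppose that neither occurs, and that some item of $\mathcal L_\ell$ has $|z|>R$ and $|\kappa(z)|\ge\eta$. Then $z\in\mathcal Z$ and $|v(z)|\ge R-r\ge R/2$. The tag of this item has norm at most $\sqrt N/(2k)$, so

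$$\operatorname{dist}\Big(\frac{2\Xi v(z)}R,\mathbb Z^N\Big)\le\frac{\sqrt N}{2k}+\frac{8r\sqrt{kN}}R=\sqrt N\Big(\frac1{2k}+\frac8{k^{3/2}}\Big)\le\frac{3\sqrt N}{4k}.\tag{9}$$

This means that the second event occurs, a contradiction. Thus, with probability at least $1-\eta$, every item of $\mathcal L_\ell$ with $|z|>R$ has $|\kappa(z)|<\eta$.

*The kernel detects the rest.* Let $Z:=M^{-1}\sum\zeta\kappa(z)$, summed over the items of $\mathcal L_\ell$ with $|z|\le R$. Since $|\kappa|\le1$, the previous step and (8) give $\mathbb EZ\ge\sqrt\eta-3\eta\ge\eta$. By Lemma 9,

$$\mathbb ET\ge e^{-8L/k}\,\mathbb EZ^2\ge e^{-8L/k}\eta^2\ge e^{-9L/k}.$$

*(b)* Let $\mathcal D$ be the event that, for some $2k$ distinct items of $\mathcal L_0$, every index occurs an even number of times among the $4bk$ indices of these items. For a fixed set of items, these indices must split into equal pairs. A union bound over pairings shows that this has probability at most

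$$(4bk/m)^{2bk}\le(q/m)^{2bk}.$$

By (7) and the assumption on $m$, $(q/m)^b\le e^{-8L}\le e^{-4N}$. There are at most $e^{6kN}$ sets of items, so $\Pr(\mathcal D)\le e^{-2kN}$.

The vectors, tags and pairings do not depend on the signs. Two distinct items of $\mathcal L_\ell$ are built from disjoint sets of $k$ items of $\mathcal L_0$. Outside $\mathcal D$, their product $\zeta\zeta'$ therefore has mean zero over the signs, and only the diagonal terms of $T$ remain. Hence

$$\mathbb ET\le M^{-1}+\Pr(\mathcal D)\le2\cdot8^{-N}\le2e^{-24L/\ell}.\qquad\square$$

### A.2 Proof of Theorem 1

**Lemma 11.** *For a random pair $(X,Y)$ with $Y\in\{-1,1\}$, let $\nu(A):=\mathbb E[Y\mathbb 1_A(X)]$. There is a test within the budget $(\epsilon,S)$ which outputs $1$ with probability at least $9/10$ if $\Gamma_S(\nu)\ge\epsilon$, and with probability at most $1/10$ if $\nu=0$.*

*Proof.* Halving $\epsilon$ changes only the constant in (4), so it suffices to detect $\Gamma_S(\nu)\ge2\epsilon$.

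If $\lambda\ge2^{80}$, let $k$ be the largest power of two with $k^8\le\lambda$. Then $q\ge\lambda^2\ge4k^8$. Otherwise, take $k=2^{10}$ and replace $q$ by $\max(q,2^{82})$, which can only increase $\Gamma_S$. In both cases, $k^8=O(\lambda)$ and $\ell\ge\frac1{16}\log_2\lambda$.

We first treat $s\in[1,4]$. Draw $m=\lceil q(2/\epsilon)^{64k^8}\rceil$ observations and put $\theta=e^{-9L/k}$. Run the sieve on these observations $\lceil80/\theta\rceil$ times independently. Output $1$ if the average $\bar T$ is at least $\theta/3$.

If $\nu=0$, the signs are fair and independent of the points. By Theorem 3(b) and Markov's inequality, $\Pr(\bar T\ge\theta/6)\le1/10$.

Suppose instead that $\|\phi_\nu\|_{L^q(\mu_s)}\ge2\epsilon$. By (2), there is a real $f$ in the unit ball of $\mathcal B_p(\mu_s)$ with $\mathbb E[Yf(X)]\ge2\epsilon$, and $|f|\le1$. By Chebyshev's inequality, except with probability $1/(m\epsilon^2)\le1/20$,

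$$\|g\|_{L^q(\mu_s)}\ge\frac1m\sum_jy_jf(x_j)\ge\epsilon.$$

Given such a sample, $\mathbb ET\ge\theta$ and $\operatorname{Var}T\le\mathbb ET$. Chebyshev's inequality then gives $\Pr(\bar T<\theta/2)\le1/20$.

The range $s\in[4^j,4^{j+1}]$ reduces to $[1,4]$ on replacing $X$ by $2^jX$. Cover $[1/S,S]$ by $J=O(\log S)$ such ranges. For each range, take a majority over $O(\log(2J))$ independent repetitions, so that its error is at most $1/(10J)$. Output $1$ if any majority is $1$.

Each repetition uses $m$ observations and $d\,(m+e^{O(L/\ell)})$ operations. Since $\lambda\le\sqrt q$, both $\lambda$ and $\log q$ are $O(q/\log\lambda)$, and (4) follows. □

To prove Theorem 1, let $Y$ be a fair sign. Draw $X$ from $\mathbb P$ if $Y=1$, and from $\mathbb Q$ otherwise. Then $\nu=(\mathbb P-\mathbb Q)/2$. If $\gamma_q(\mathbb P,\mathbb Q)\ge\epsilon$, then (3) gives $\Gamma_S(\nu)\ge3\epsilon/8$, and Lemma 11 applies with this accuracy. □

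### A.3 Proof of Theorem 2

We convert the test into a learner by the hybrid argument of Kothari and Livni [18], followed by agnostic boosting [11, 15]. Testing the residual against functions of the current predictor is as in [13]. We give the details needed here. For $h:\mathbb R^d\to[-1,1]$, define

$$\nu_h(A):=\mathbb E[(Y-h(X))\mathbb 1_A(X)].$$

**Lemma 12.** *Within the budget $(\delta,S)$, one can find a function $h$, which can be evaluated within the same time bound, such that with probability at least $9/10$,*

$$\Gamma_S(\nu_h)\le\delta,\qquad\Big|\int h\,d\nu_h\Big|\le\delta,\qquad\Big|\int\operatorname{sign}h\,d\nu_h\Big|\le\delta.$$

*Proof.* Let $\mathcal T$ be the test of Lemma 11 with accuracy $\delta/2$. It uses $n$ observations, and we may assume that $n\ge2/\delta$. Given $h$, generate a sign $Y'$ with $\mathbb E[Y'\mid X,Y]=(Y-h(X))/2$. The signed measure of the pair $(X,Y')$ is $\nu_h/2$.

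A *candidate* is drawn as follows. Choose $j\in\{1,\dots,n\}$ uniformly. Fill the first $j-1$ input positions of $\mathcal T$ with fresh copies of $(X,Y')$, and the last $n-j$ with fresh copies of $X$ carrying fair signs. Freeze these inputs and the internal randomness of $\mathcal T$. Writing $\mathcal T(x,y)$ for the output when $(x,y)$ is placed in position $j$, set

$$c(x):=\mathcal T(x,1)-\mathcal T(x,-1)\in[-1,1].$$

Let $\pi_j$ be the probability of output $1$ when the first $j$ signs are copies of $Y'$ and the others are fair. Conditionally on $j$,

$$\pi_j-\pi_{j-1}=\tfrac12\mathbb E[Y'c(X)]=\tfrac14\mathbb E\int c\,d\nu_h.$$

If $\Gamma_S(\nu_h)>\delta$, then $\pi_n-\pi_0\ge4/5$, so averaging over $j$ gives $\mathbb E\int c\,d\nu_h\ge3/n$. Since $\int c\,d\nu_h\le2$, a candidate then satisfies $\int c\,d\nu_h\ge1/n$ with probability at least $1/n$.

Start from $h=0$ and run at most $4n^2+1$ rounds. In each round, draw $Cn\log n$ candidates and add to them $\pm h$ and $\pm\operatorname{sign}h$. Estimate each $\int c\,d\nu_h$ to within $1/(4n)$ from $Cn^2\log n$ fresh observations. If some estimate is at least $3/(4n)$, replace $h$ by $h+c/(2n)$, truncated to $[-1,1]$. Otherwise, stop.

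For large $C$, with probability at least $9/10$, all estimates are accurate (by Hoeffding's inequality), and every round with $\Gamma_S(\nu_h)>\delta$ contains a candidate with integral at least $1/n$. On this event, each update uses a function with $\int c\,d\nu_h\ge1/(2n)$. It therefore lowers $\mathbb E(Y-h(X))^2$ by at least

$$\frac1n\cdot\frac1{2n}-\frac1{4n^2}=\frac1{4n^2},$$

since truncation cannot increase the loss. The initial loss is at most $1$, so the procedure stops. At that point all the integrals are below $1/n\le\delta$, which gives the three inequalities.

To evaluate $h$ at a point, replay the updates in order. Each uses either the current value of $h$ or two runs of $\mathcal T$ on stored inputs. In total, we use $n^{O(1)}$ observations and $n^{O(1)}$ runs of $\mathcal T$. This is within (4), since $\lambda$ and $\log q$ are $O(q/\log\lambda)$. □

Apply Lemma 12 with $\delta=\epsilon/(8B)$. Since $\|\nu_h\|\le2$, (2) and (3) give

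$$\Big|\int f\,d\nu_h\Big|\le3\epsilon/8\tag{10}$$

whenever $\|f\|_{\mathcal B}\le B$. By convexity of the square,

$$\mathbb E(Y-h(X))^2-\mathbb E(Y-f(X))^2\le2\int(f-h)\,d\nu_h\le\epsilon.$$

If also $|f(X)|\le1$, then

$$\mathbb E[Y\operatorname{sign}h(X)]\ge\mathbb E|h(X)|-\frac\epsilon8\ge\mathbb E[h(X)f(X)]-\frac\epsilon8\ge\mathbb E[Yf(X)]-\frac\epsilon2.\qquad\square$$

### A.4 Proof of Theorem 4

Write $t=2\pi\xi$ with $\xi\sim\mu_1$, and let $\omega\ge1/2$ be the periodic density of $\xi$ modulo $1$. Let $n=\lfloor(B/6)^q\rfloor$, and let $X$ be uniform on $\{0,\dots,n-1\}$.

Let $F_n$ be the Fejér kernel on $\mathbb R/\mathbb Z$, with Fourier coefficients $(1-|j|/n)_+$, and put $V=2F_{2n}-F_n$. The coefficients of $V$ equal $1$ for $|j|\le n$. Also $\|V\|_1\le3$ and $\|V\|_\infty\le3n$, so $\|V\|_p\le3n^{1/q}$.

For $0\le a<n$, the function $u(\xi)=V(\xi-a/n)/\omega(\xi)$ has $L^p(\mu_1)$ norm at most $6n^{1/q}\le B$. It represents an element of $\mathcal B_p(\mu)$ equal to $e^{2\pi iax/n}$ on the support of $X$. Multiplying by $e^{-i\pi/4}$ and taking the real part, we obtain $f_a$ with $\|f_a\|_{\mathcal B}\le B$ and

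$$f_a(X)=\cos(2\pi aX/n-\pi/4).$$

These $n$ functions are orthogonal in $L^2$ of the law of $X$, and each has squared norm $1/2$.

Run a learner of rank $m$ with $Y=f_a(X)$, and let $\Pi$ be the orthogonal projection onto its linear space. The law of $\Pi$ does not depend on $a$, and $\sum_a\|\Pi f_a\|^2\le m/2$. On the other hand, (5) with $\epsilon=1/4$ forces $\|\Pi f_a\|^2\ge1/4$. Taking expectations gives $\frac9{10}\cdot\frac n4\le\frac m2$, so $m\ge n/3$. □

### A.5 Proof of Theorem 5

Suppose that $F$ is $\mathbb Z^d$-periodic and that $|F|\ge a$ on a cube of side $2\rho\le1$. By $(a_1)$,

$$\|F\|_{L^q(\mu_1)}\ge a\rho^{d/q}.\tag{11}$$

Take a 3-CNF formula with $n$ variables and $J$ clauses. For $\xi\in\mathbb R^n$, set the $j$th variable true with probability $(1+\cos2\pi\xi_j)/2$, independently. Let $G(\xi)$ be the expected fraction of satisfied clauses, and put

$$F(\xi_0,\xi):=\tfrac12(1-e^{2\pi i\xi_0})\,G(\xi).$$

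The probability that a clause is violated is either zero or a product of at most three factors $(1\pm\cos2\pi\xi_j)/2$. Hence the Fourier coefficients of $F$ are integer multiples of $1/(128J)$. They sum to zero, and their absolute values sum to at most $2$. Consequently,

$$F=(\phi_{\mathbb P}-\phi_{\mathbb Q})(2\pi\,\cdot)$$

for two empirical measures, each on $128J$ points of $\mathbb Z^{n+1}$, which can be computed in polynomial time. For these measures, $\gamma_q=\|F\|_{L^q(\mu_1)}$.

If every assignment violates a $\delta$ fraction of the clauses, then $\gamma_q\le1-\delta$. If the formula is satisfiable, then $|F|$ attains the value $1$. Since $F$ is $4\pi$-Lipschitz in the maximum norm, (11) gives

$$\gamma_q\ge\Big(1-\frac\delta4\Big)\Big(\frac\delta{16\pi}\Big)^{(n+1)/q}\ge1-\frac\delta2$$

for $q=C_\delta n$, where $C_\delta$ depends only on $\delta$. An estimate with error $\epsilon_0=\delta/5$ separates the two cases. Taking $c=c_0/(2C_\delta)$ proves the theorem. □

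### A.6 Proof of Theorem 6

Let $d=n+1$ and represent $\mathbb Z_D$ by $\{0,\dots,D-1\}$. Let $\mathbb P$ be the law of an element of the stream, and let $\mathbb Q$ be uniform on $\{0,\dots,D-1\}^d$. For a uniform stream, $\mathbb P=\mathbb Q$.

For an LWE stream, put $F=(\phi_{\mathbb P}-\phi_{\mathbb Q})(2\pi\,\cdot)$. At $\xi^*=(-v,1)/D$,

$$|F(\xi^*)|=\big|\mathbb E\exp(2\pi ie/D)\big|\ge1/2.$$

The function $F$ is $\mathbb Z^d$-periodic and $4\pi Dd$-Lipschitz in the maximum norm. By (11),

$$\gamma_q(\mathbb P,\mathbb Q)\ge\tfrac14(16\pi Dd)^{-d/q}\ge\epsilon\qquad\text{for}\qquad q=\Big\lceil\frac{d\log(16\pi Dd)}{\log(1/(4\epsilon))}\Big\rceil.$$

Since $\epsilon\le1/8$, we have $\log(1/\epsilon)\le3\log(1/(4\epsilon))$. Since also $D\le n^{O(1)}$, it follows that

$$\frac{q\log(1/\epsilon)}{\log q}\le C_1n$$

for all large $n$, where $C_1$ does not depend on $\epsilon$. With $c=c_0/(2C_1)$, a test as in the statement would contradict $(h_2)$.

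Finally, a learner with $B=1$ and accuracy $\epsilon/2$ yields such a test. By (6), with probability at least $9/10$, the integral $\int\operatorname{sign}h\ d(\mathbb P-\mathbb Q)$ is at least $\epsilon/2$ for an LWE stream. For a uniform stream it is zero. A further $O(\epsilon^{-2})$ observations distinguish the two cases. □

### A.7 Proof of Example 3

Let $H=\lceil160qB/\epsilon\rceil$ and $S=H^6$. Let $\tilde\sigma$ agree with $\sigma$ on $[-H,H]$ and go linearly to $0$ at $\pm2H$. This function is 2-Lipschitz. Extend it to $\mathbb R$ by its sine series,

$$\tilde\sigma(a)=\sum_{j\ge1}c_j\sin(\omega_j(a+2H)),\qquad\omega_j=\frac{\pi j}{4H}.$$

Parseval's identity for the derivative gives $\sum_jj^2c_j^2\le16H^2$. By the Cauchy–Schwarz inequality,

$$\sum_j|c_j|\le6H\qquad\text{and}\qquad\sum_{j>H^4}|c_j|\le4/H.$$

Moreover, $|\sigma(a)-\tilde\sigma(a)|\le4|a|\mathbb 1_{\{|a|>H\}}\le4a^2/H$. For $|x|\le1$, the function $(\sigma-\tilde\sigma)(\langle x,\cdot\rangle)$ therefore has $L^q(\mu_1)$ norm at most $8q/H$.

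For $j\le H^4$, we have $\omega_j^2\in[1/S,S]$. By Minkowski's inequality, every signed measure $\nu$ on the unit ball with $\|\nu\|\le2$ satisfies

$$\Big\|\int\sigma(\langle x,\cdot\rangle)\,d\nu(x)\Big\|_{L^q(\mu_1)}\le6H\,\Gamma_S(\nu)+\frac{20q}H.$$

Apply Lemma 12 with $\delta=\epsilon/(24BH)$. Hölder's inequality gives (10) for every $f$ in the class, and the rest of Section A.3 is unchanged. Both $1/\delta$ and $S$ are polynomial in $qB/\epsilon$, which gives the stated bounds. □

### A.8 Finite precision

Suppose that the coordinates of the observations have $\beta$ binary digits. In $(s_1)$, round the entries of $2\Xi/R$ to $O(\beta+\log(dqS))$ binary places. The sums of observations that occur have at most $q$ terms, so the rounding can be made to move each coordinate of their images by at most $1/(4k)$. The tags and groups are then computed exactly.

Lemma 10 and the proof of Theorem 3(b) hold for any matrix. In the proof of Theorem 3(a), the bound (9) becomes $\sqrt N/k$, which still gives the contradiction. The thresholds in Lemma 11 allow an additive error of $\theta/6$ in $\bar T$. All random choices are now discrete, and they can be generated from fair bits up to an exponentially small error in total variation, which the repetitions absorb. Thus (4) also bounds the number of bit operations, up to a factor polynomial in $\beta$ and $d$.
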